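\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\nom}{\mathrm{nom}}
\DeclareMathOperator{\ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{The optimal competitive ratio for LQG control of\\ dynamically decoupled systems over unknown networks}
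\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider LQG control of dynamically decoupled agents that share a quadratic cost and communicate over an unknown network. Each agent knows how its own incoming data are generated, but nothing about what the other agents receive. We measure a controller by its cost in excess of the centralized optimum, and compare it with the best, possibly nonlinear, controller designed for the actual network. Under standard Riccati assumptions and a rank condition, we prove that the infimum of the worst-case ratio is exactly $(\kappa_\star+1)^2/(4\kappa_\star)$, where $\kappa_\star$ is a block-diagonally scaled condition number of the plant. The upper bound needs no rank condition, allows unstable agents, and covers delays, losses, quantization, and noise. The lower bound uses noisy links. When the network only delays or drops data, independently of the plant noise, the controller is finite-dimensional and needs no network information except time stamps. Its guarantee then holds against controllers that know the entire delivery schedule in advance.
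\end{abstract}

\section{Introduction}\label{sec:intro}

A vehicle in a wireless swarm can tell which messages have reached it and how old they are. It usually cannot tell which messages have reached its teammates. This matters because the best action of one vehicle depends on how much help it will get from the others. Optimal decentralized controllers account for this by building a model of the whole network into their gains. We ask how much performance must be given up when no such model is available.

We study $N$ \emph{dynamically decoupled} agents, with aggregate dynamics
\begin{equation}\label{eq:plant}
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w .
\end{equation}
Here $w$ is standard Gaussian white noise and $A,B_1,B_2,C_2,D_{21}$ have one diagonal block per agent. The matrices $C_1$ and $D_{12}$ are unstructured, so the agents interact through the cost, which is the average power of $z$. Kashyap and Lessard~\cite{KL20,KL22} found the optimal agent-level controller for this plant when the communication graph and the processing delay $\tau$ are fixed and known. Its regulator gains and FIR blocks depend on $\tau$ and on the graph.

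We call a controller \emph{network-oblivious} if the control law of each agent depends on the network only through that agent's own incoming channel. It is \emph{$c$-competitive} if, on every network, its cost above the centralized optimum is at most $c$ times the smallest such excess attainable on that network. Our main result is that, for each plant satisfying the Riccati assumptions and a rank condition, the infimum of the attainable $c$ is
\begin{equation}\label{eq:phi}
\varphi(\kappa_\star),\qquad\text{where}\quad \varphi(\kappa):=\frac{(\kappa+1)^2}{4\kappa}.
\end{equation}
The number $\kappa_\star\ge1$ measures how strongly the agents' inputs interact in the cost. It is found from a linear matrix inequality at each frequency and does not involve the sensors or the noise.

For example, place the agents on a ring and take the formation cost
\[
|z|^2=\sum_{i}\Bigl(|x_i|^2+|u_i|^2+\tfrac14|x_i-x_{i+1}|^2\Bigr).
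\]
Then $\kappa_\star\le2$, whatever the number of agents and their dynamics. A single controller has excess cost at most $9/8$ of the optimal excess cost for every delay, every graph, and every pattern of lost packets.

\paragraph{Summary of relevant literature.}
When the network is known, the problem belongs to team theory~\cite{Radner,HoChu}, and it is convex for quadratically invariant architectures~\cite{RL}. Explicit solutions exist for decoupled agents without delays~\cite{KimLall}, for fixed delay patterns in discrete time~\cite{LD,LL}, and for a fixed processing delay in continuous time~\cite{KL20,KL22}. Varying delays and unreliable links have been treated for particular architectures with a specified network model~\cite{MLD,AON}. Joint design of communication and control is studied in~\cite{YZ}.

When there is one receiver, the regulator can often be designed without reference to the channel~\cite{TSM}. The closest precedent for our question is the work of Gupta, Hassibi, and Murray~\cite{GHM}. Their sensor transmits the input-independent part of its estimate, and the resulting controller is optimal whatever the packet-drop statistics. We determine what replaces this optimality when there are several receivers. Competitive ratios have been used in control to measure the cost of not knowing the plant model~\cite{LangbortDelvenne,FLJ} or the future disturbances~\cite{GH}. Here the unknown is the information structure.

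The ingredients of our proofs are classical. The function $\varphi$ comes from the Kantorovich inequality~\cite{Kantorovich}, which we use as it is used to compare ordinary and generalized least squares~\cite{BW}. Optimal scaling of condition numbers is studied in~\cite{BM}, and the two-block case in~\cite{ELS}. Our converse was suggested by the exactness of scaled bounds in robust control~\cite{Shamma,PT} and by Paulsen's similarity theorem~\cite{Paulsen}. The idea of giving each agent the part of the state driven by its own innovation comes from~\cite{KimLall,KL20}.

\paragraph{Overview.}
Section~\ref{sec:prelim} defines the networks and states our assumptions. Section~\ref{sec:result} gives the optimal competitive ratio, an agent-level realization for delay networks, and a lower bound that uses only missing links. Section~\ref{sec:limits} treats weak coupling, short delays, and networks that fall short of a nominal design. The longer proofs are in the appendices.

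\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Agents are indexed by $i,k\in[N]:=\{1,\dots,N\}$, with $N\ge2$. All block structures refer to the partition by agent. We write $M_{i:}$ and $M_{:i}$ for a block row and a block column, $-i$ for $[N]\setminus\{i\}$, and $\diag(M)$ for the block-diagonal part of $M$. A \emph{sign matrix} is block-diagonal with blocks $\pm I$. A \emph{unit} is a real-rational proper stable transfer matrix with a proper stable inverse.

Transfer matrices act on signals from zero initial state at $t=0$, unless stated otherwise. A random process $f$ is \emph{bounded} if $\sup_t\E|f(t)|^2<\infty$. We use the seminorm
\[
\|f\|_\av^2:=\limsup_{T\to\infty}\frac1T\,\E\int_0^T|f(t)|^2\,dt .
\]
Conditional expectations of processes are taken in progressively measurable versions.

\paragraph{Riccati assumptions.}
As in~\cite{KL22}, the Riccati assumptions on $(A,B,C,D)$ are the following.
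\begin{enumerate}[label=R\arabic*.,nosep]
\item $D^\tp D\succ0$.
\item The pair $(A,B)$ is stabilizable.
\item The columns of $\left[\begin{smallmatrix}A-j\omega I&B\\C&D\end{smallmatrix}\right]$ are independent at every real $\omega$.
\end{enumerate}
We then write $(X,F)=\ric(A,B,C,D)$ for the unique solution with $A+BF$ Hurwitz of
\[
A^\tp X+XA+C^\tp C=F^\tp D^\tp DF,\qquad F=-(D^\tp D)^{-1}(B^\tp X+D^\tp C);
\]
see~\cite{ZDG}. For all complex vectors $x$ and $u$, this solution satisfies
\begin{equation}\label{eq:squares}
|Cx+Du|^2+2\operatorname{Re}x^*X(Ax+Bu)=|D(u-Fx)|^2 .
\end{equation}

\begin{assumption}[System assumptions]\label{ass:sys}
The Riccati assumptions hold for $(A,B_2,C_1,D_{12})$ and for each $(A_{ii}^\tp,C_{2,ii}^\tp,B_{1,ii}^\tp,D_{21,ii}^\tp)$. The measurements are normalized so that $D_{21}D_{21}^\tp=I$.
\end{assumption}

Open-loop stability is not required. Because $A$ and $B_2$ are block-diagonal, the control assumptions pass to each agent. We may therefore define
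\begin{align*}
(X,F)&:=\ric(A,B_2,C_1,D_{12}),\\
(X^i_\infty,F^i_\infty)&:=\ric(A_{ii},B_{2,ii},(C_1)_{:i},(D_{12})_{:i}),\\
(Y^i,(L^i)^\tp)&:=\ric(A_{ii}^\tp,C_{2,ii}^\tp,B_{1,ii}^\tp,D_{21,ii}^\tp).
\end{align*}
Let $F_\infty$, $Y$, and $L$ be the corresponding block-diagonal matrices, and let $R:=D_{12}^\tp D_{12}$. Thus $F$ is the centralized gain and $F_\infty$ is the infinite-delay gain of~\cite{KL20}.

We take $x(0)$ Gaussian with mean zero and covariance $Y$, independent of $w$. Each agent runs its own Kalman filter,
\begin{equation}\label{eq:kalman}
d\hat x_i=(A_{ii}\hat x_i+B_{2,ii}u_i)\,dt-L^i\,d\nu_i,\qquad d\nu_i=(y_i-C_{2,ii}\hat x_i)\,dt,\qquad \hat x_i(0)=0 .
\end{equation}
The innovation $\nu$ is a standard Wiener process that does not depend on the inputs. Neither does the error $x(t)-\hat x(t)$, which has covariance $Y$ and is independent of $\nu$ on $[0,t]$. The centralized optimal trajectory $x^\star$ and its feedforward input $v^\star$ are
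\begin{equation}\label{eq:central}
dx^\star=(A+B_2F)x^\star dt-L\,d\nu,\qquad x^\star(0)=0,\qquad v^\star:=(F-F_\infty)x^\star .
\end{equation}
Let $\Q^\star(s):=-(F-F_\infty)(sI-A-B_2F)^{-1}L$ be the transfer matrix from $\dot\nu$ to $v^\star$. The centralized optimal cost is $J_\cen:=\tr(C_1YC_1^\tp)+\tr(L^\tp XL)$.

\paragraph{Network notation.}
A \emph{network} gives each agent a measurable process $\psi_i$ with values in a Polish space. The value $\psi_i(t)$ is a function of $\nu$ on $[0,t]$ and of a random element $\eta$ independent of $(x(0),w)$. The information of agent $i$ is
\[
\F_i(t):=\sigma\bigl(\nu_i(s),\psi_i(s):s\le t\bigr).
\]
Encoders and relays are part of the network and act on innovations. The definition allows noise, quantization, event-triggered transmission, and interactive multi-hop protocols. The \emph{feed} of agent $i$ is the joint distribution of $(\nu,\psi_i)$. It describes that agent's incoming channel.

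A \emph{delay network} is given by nondecreasing functions $\theta_{ik}(t)\in[0,t]$ with $\theta_{ii}(t)=t$. This \emph{schedule} may be random, with any distribution, but is independent of $(x(0),w)$. At time $t$, agent $i$ knows $\theta_{ik}(t)$ and the path of $\nu_k$ on $[0,\theta_{ik}(t)]$, for every $k$. This covers varying delays, sampling, losses, and changing graphs. The model of~\cite{KL20} has $\theta_{ik}(t)=\max(t-\tau,0)$ if there is a path from $k\ne i$ to $i$, and $\theta_{ik}=0$ if there is none.

In a delay network, nothing is lost by working with innovations, provided $\theta_{ik}$ accounts for relaying. Indeed, by~\eqref{eq:kalman}, the past of $y_k$ is determined by the past of $\nu_k$ and $u_k$.

\paragraph{Problem statement.}
A \emph{control law} for agent $i$ is a progressively measurable, possibly nonlinear, functional of $(\nu_i,\psi_i)$. A collection of laws is \emph{admissible} if $x$ and $u$ are bounded. Its cost and \emph{excess cost} are
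\[
J:=\|z\|_\av^2,\qquad \Ex:=J-J_\cen .
\]
For a given network, $J_\opt$ and $\Ex_\opt$ are the infima over all admissible laws.

A \emph{network-oblivious controller} assigns each agent a control law that depends on the plant and on that agent's feed, but not otherwise on the network. For $c\ge1$, it is \emph{$c$-competitive} on a class of networks if it is admissible and satisfies $\Ex\le c\,\Ex_\opt$ on each of them. This implies $J\le cJ_\opt$. The problem is to find the infimum of the attainable $c$.

The answer is expressed through the locally stabilized map from inputs to $z$:
\begin{equation}\label{eq:H}
\V(s):=D_{12}+(C_1+D_{12}F_\infty)(sI-A-B_2F_\infty)^{-1}B_2,\qquad H(\omega):=\V(j\omega)^*\V(j\omega).
\end{equation}
Appendix~\ref{app:scale} shows that $H$ is uniformly positive definite. Define the \emph{coupling number}
\begin{equation}\label{eq:kappa}
\kappa_\star:=\sup_{\omega\in\mathbb R}\ \min\bigl\{\kappa\ge1: D\preceq H(\omega)\preceq\kappa D\ \text{ for some block-diagonal }D=D^*\bigr\}.
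\end{equation}
For the lower bound only, we need every agent to have a use for communication.

\begin{assumption}[Rank condition]\label{ass:rank}
For each $i$, the rational matrix $F_{i:}(sI-A-B_2F)^{-1}L_{:,-i}$ has full row rank.
\end{assumption}

For a single-input agent, this says that its centralized optimal input depends on some other agent's innovation.

\section{Main Result}\label{sec:result}

The controller has each agent estimate a filtered version of its centralized feedforward input, undo the filter, and add its infinite-delay feedback. With suitably chosen filters, this comes arbitrarily close to the best guarantee available to any network-oblivious controller.

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{ass:sys} holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $\kappa>\kappa_\star$ there is a block-diagonal unit $\Delta=\blkdiag(\Delta_i)$ such that
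\begin{equation}\label{eq:scale}
\Delta(j\omega)^*\Delta(j\omega)\preceq H(\omega)\preceq\kappa\,\Delta(j\omega)^*\Delta(j\omega)\qquad\text{for all }\omega .
\end{equation}
\item For any $\kappa$ and block-diagonal unit $\Delta$ satisfying~\eqref{eq:scale}, the network-oblivious controller
\begin{equation}\label{eq:ctrl}
u_i=F^i_\infty\hat x_i+\Delta_i^{-1}r_i,\qquad r_i(t):=\E\bigl[(\Delta_iv_i^\star)(t)\bigm|\F_i(t)\bigr]
\end{equation}
is $\varphi(\kappa)$-competitive on all networks. In addition, the estimation error $d:=\|r-\Delta v^\star\|_\av^2$ satisfies
\begin{equation}\label{eq:sandwich}
d\le\Ex_\opt\le\Ex\le\kappa d .
\end{equation}
\item Suppose Assumption~\ref{ass:rank} also holds. If $1\le c<\varphi(\kappa_\star)$, then no network-oblivious controller is $c$-competitive, even on the class of delay-free networks with Gaussian observations.
\end{enumerate}
Under both assumptions, the infimum of the attainable competitive ratios is therefore $\varphi(\kappa_\star)$.
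\end{thm}

\begin{proof}
See Appendix~\ref{app:scale} for (a), and Appendix~\ref{app:main} for (b) and (c).
\end{proof}

Inequality~\eqref{eq:sandwich} also separates the design of the network from that of the controller. Within any family of networks, one that minimizes the estimation error $d$, used with~\eqref{eq:ctrl}, has excess cost within a factor $\kappa$ of the best joint design.

Two other coupling numbers will be useful. Let $\tilde H:=\diag(R)^{-1/2}H\diag(R)^{-1/2}$, and set
\[
h:=\inf_\omega\lambda_{\min}(\tilde H(\omega)),\qquad \kappa_0:=h^{-1}\sup_\omega\lambda_{\max}(\tilde H(\omega)).
\]
The constant filter $\Delta=\sqrt h\,\diag(R)^{1/2}$ satisfies~\eqref{eq:scale} with $\kappa=\kappa_0$. Next, let $\kappa_\cut$ be the least $\kappa$ such that $\Sigma H(\omega)\Sigma\preceq\kappa H(\omega)$ for all $\omega$ and all sign matrices $\Sigma$. Appendix~\ref{app:scale} shows that
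\begin{equation}\label{eq:chain}
\kappa_\cut\le\kappa_\star\le\kappa_0\le\kappa_\cut^2,\qquad\text{and}\qquad \kappa_\cut=\kappa_\star=\kappa_0\ \text{ if }N=2 .
\end{equation}

On a delay network, the agents need not know even their own feeds.

\begin{thm}\label{thm:delay}
In the setting of Theorem~\ref{thm:main}(b), write $\Delta\Q^\star=\bar C(sI-\bar A)^{-1}\bar B$ with $\bar A$ Hurwitz. On every delay network, the signal $r_i$ in~\eqref{eq:ctrl} is generated by
\begin{subequations}\label{eq:agent}
\begin{align}
d\xi_i&=\bar A\xi_i\,dt+\bar B_{:i}\,d\nu_i,\qquad \xi_i(0)=0,\\
\bar x^i(t)&=\sum_{k=1}^N e^{\bar A(t-\theta_{ik}(t))}\,\xi_k(\theta_{ik}(t)),\qquad r_i=\bar C_{i:}\bar x^i .
\end{align}
\end{subequations}
The bound $\Ex\le\varphi(\kappa)\Ex_\opt$ remains valid when the competing agents are told the entire schedule at time zero. With the constant filter, one may take $\bar A=A+B_2F$ and $\bar B=-L$, and the controller becomes
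\begin{equation}\label{eq:simple}
u_i=F_{i:}\bar x^i+F^i_\infty(\hat x_i-\bar x^i_i).
\end{equation}
This controller is $\varphi(\kappa_0)$-competitive on delay networks.
\end{thm}

\begin{proof}
We have $\Delta v^\star=\bar C\sum_k\xi_k$. Condition on the schedule and write $\theta=\theta_{ik}(t)$. Then
\[
\xi_k(t)=e^{\bar A(t-\theta)}\xi_k(\theta)+\int_\theta^te^{\bar A(t-s)}\bar B_{:k}\,d\nu_k(s).
\]
Agent $i$ knows the first term. The second has mean zero and is independent of all the innovations that agent $i$ has seen. So~\eqref{eq:agent} is the conditional expectation in~\eqref{eq:ctrl}, whether or not the schedule is revealed. Apply Theorem~\ref{thm:main}(b) to the network that reveals it. A constant $\Delta$ cancels in~\eqref{eq:ctrl}, which gives~\eqref{eq:simple}.
\end{proof}

Agent $k$ transmits only the vector $\xi_k$ with a time stamp. Each receiver stores and forwards the newest packet from each origin, although its competitor may use the full history. In~\eqref{eq:simple}, $\bar x^i$ is agent $i$'s prediction of the centralized trajectory. The agent applies the centralized gain to this prediction and the infinite-delay gain to its own deviation from it.

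The lower bound in Theorem~\ref{thm:main}(c) holds for the given plant but uses noisy links. The next one uses only missing links, but adds a reference signal to the plant.

\begin{thm}\label{thm:links}
Suppose Assumption~\ref{ass:sys} holds and $1\le c<\varphi(\kappa_\cut)$. There is a set $S\subset[N]$ with the following property. One can add a reference signal, observed by one agent in $S$, which leaves $H$ unchanged and for which no network-oblivious controller is $c$-competitive on both of these delay networks:
\begin{enumerate}[label=\textup{(\Roman*)},nosep]
\item the agents in $S$ broadcast to all agents with zero delay;
\item the agents in $S$ broadcast only to one another, with zero delay.
\end{enumerate}
The remaining agents transmit nothing. The conclusion also holds for the weaker requirement $J\le cJ_\opt$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:links}.
\end{proof}

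For two agents, networks (I) and (II) consist of one link with $\tau=0$ and $\tau=\infty$, respectively. By~\eqref{eq:chain}, no guarantee that depends only on $H$ can then improve on that of~\eqref{eq:simple}.

\section{Limiting cases}\label{sec:limits}

We now examine three regimes in which ignorance of the network costs little or nothing.

The third regime concerns a nominal design. Fix delays $\tau_{ik}\in[0,\infty]$ with $\tau_{ii}=0$. Consider the inputs $u=F_\infty\hat x+\Q\dot\nu$ with $\Q_{ik}\in e^{-s\tau_{ik}}\mathcal H_2$, where $\Q_{ik}=0$ if $\tau_{ik}=\infty$. Let $v^\nom=\Q^\nom\dot\nu$ minimize the cost in this class, and let $J_\nom$ be that cost. For a graph with a common processing delay, this is the problem solved in~\cite{KL20,KL22}.

\begin{cor}\label{cor:limits}
Suppose Assumption~\ref{ass:sys} holds.
\begin{enumerate}[label=\textup{\arabic*)}]
\item \textup{Weak coupling.} Suppose $\ell_0\le|C_1x+D_{12}u|^2\le\kappa\ell_0$, where $\ell_0$ is a sum of quadratic forms in the individual pairs $(x_i,u_i)$. Then the ratio
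\[
\varphi(\kappa)=1+\frac{(\kappa-1)^2}{4\kappa}
\]
is attained on all networks. Under Assumption~\ref{ass:rank}, the ratio $1$ is attainable if and only if $H$ is block-diagonal.

\item \textup{Short delays.} Suppose $R$ is block-diagonal. Let $g$ be the two-sided impulse response of $\tilde H-I$, and let $\gamma:=\int\|g(t)\|^2dt$. On a delay network with $t-\theta_{ik}(t)\le\tau$ for all $i,k,t$, the controller~\eqref{eq:simple} satisfies
\[
\Ex\le\Bigl(1+\frac{\gamma\tau}{2h}\Bigr)^2\Ex_\opt .
\]

\item \textup{Degraded networks.} Let $(\Delta,\kappa)$ satisfy~\eqref{eq:scale}, and replace $v^\star$ by $v^\nom$ in~\eqref{eq:ctrl}. The resulting controller is optimal on the nominal network. On every delay network with $\theta_{ik}(t)\le\max(t-\tau_{ik},0)$, it satisfies
\[
J-J_\nom\le\varphi(\kappa)\,(J_\opt-J_\nom).
\]
\end{enumerate}
\end{cor}

\begin{proof}
We use the notation of Appendices~\ref{app:scale} and~\ref{app:main}.

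1) The map from $v=u-F_\infty\hat x$ to $(x,u)$ is block-diagonal. Evaluating $\ell_0$ on its frequency response gives a rational block-diagonal $D(\omega)$ with $D\preceq H\preceq\kappa D$. Its spectral factor satisfies~\eqref{eq:scale}. If $H$ is block-diagonal, then $H=\diag(R)$ by Lemma~\ref{lem:factor}, so $\kappa_0=1$. Otherwise $\kappa_\star>1$, and Theorem~\ref{thm:main}(c) applies.

2) Carry out Step~2 with $\Delta=R^{1/2}$, so that $\mathbf H\succeq hI$. Given the schedule, the estimation error is $m(t)=\int M(t,s)\,d\nu(s)$, where $M(\cdot,s)$ is supported on $[s,s+\tau]$. Any function $f$ with such a support satisfies
\[
\|g*f\|_2^2\le\gamma\|f\|_1^2\le\gamma\tau\|f\|_2^2 .
\]
The It\^o isometry thus gives $\|(\mathbf H-I)m\|^2\le\gamma\tau\|m\|^2$. Since $\mathbf H+\mathbf H^{-1}=2I+(\mathbf H-I)\mathbf H^{-1}(\mathbf H-I)$,
\[
\sqrt{\langle m,\mathbf Hm\rangle\langle m,\mathbf H^{-1}m\rangle}
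\le\tfrac12\langle m,(\mathbf H+\mathbf H^{-1})m\rangle
\le\Bigl(1+\frac{\gamma\tau}{2h}\Bigr)\|m\|^2 .
\]
Use this in place of~\eqref{eq:kant} in Step~3.

3) By~\eqref{eq:excess}, $\Q^\nom$ minimizes $\|\D(\Q-\Q^\star)\|_2$ over a closed subspace, and it exists because $\D$ is a unit. By first-order optimality, the $(i,k)$ block of the impulse response of $H(\Q^\nom-\Q^\star)$ vanishes on $[\tau_{ik},\infty)$. Let $\lambda:=\D^*\D(v^\nom-v^\star)$. Then $\lambda_i(t)$ involves only the increments of each $\nu_k$ after time $t-\tau_{ik}$.

It follows that $\lambda_i(t)$ has mean zero and is independent of $v_i(t)-v_i^\nom(t)$, for every admissible $v$ on the degraded network. By~\eqref{eq:adjoint}, the cross term vanishes when~\eqref{eq:excess} is expanded about $v^\nom$. Therefore
\[
J=J_\nom+\|\D(v-v^\nom)\|_\av^2 .
\]
Steps~2 and~3 now apply with $v^\nom$ in place of $v^\star$. On the nominal network, the controller produces $v=v^\nom$.
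\end{proof}

\section{Conclusion}

For dynamically decoupled agents satisfying Assumptions~\ref{ass:sys} and~\ref{ass:rank}, we found the exact worst-case factor by which the excess cost grows when each agent knows only its own incoming channel. A filtered certainty-equivalent controller approaches this factor, and on delay networks it needs only time-stamped packets.

Theorem~\ref{thm:main} is exact for the class of all networks. A particular plant may allow a smaller ratio on a narrower class, such as networks with reliable acknowledgments. For delay networks, the best guarantee depending only on $H$ lies between $\varphi(\kappa_\cut)$ and $\varphi(\kappa_\star)$. These bounds agree for two agents. We leave the exact value for more agents open.

\appendix

\section{Construction of the scaling \texorpdfstring{$\Delta$}{Delta}}\label{app:scale}

Define
\[
\D(s):=R^{1/2}\bigl(I+(F_\infty-F)(sI-A-B_2F_\infty)^{-1}B_2\bigr).
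\]

\begin{lem}\label{lem:factor}
$\D$ is a unit, $H=\D^*\D$ on the imaginary axis, and $\diag(H)=\diag(R)$.
\end{lem}

\begin{proof}
The state matrix of $\D^{-1}$ is $A+B_2F$, which is Hurwitz. Given $v$, set $x=(j\omega I-A-B_2F_\infty)^{-1}B_2v$ and $u=F_\infty x+v$. Then $Ax+B_2u=j\omega x$, so the middle term of~\eqref{eq:squares} vanishes and $|\V v|=|\D v|$. If $v$ is supported on block $i$, the same identity for agent $i$'s Riccati equation gives $|\V v|^2=v_i^*R_{ii}v_i$.
\end{proof}

In particular, $H$ is continuous and positive definite on the circle $\mathbb R\cup\{\infty\}$.

\paragraph{Proof of Theorem~\ref{thm:main}(a).}
Write $\kappa(\omega)$ for the minimum in~\eqref{eq:kappa}. Replacing $H(\omega)$ by a matrix between $(1-\delta)H(\omega)$ and $(1+\delta)H(\omega)$ changes this minimum by at most a factor $(1+\delta)/(1-\delta)$. So $\kappa(\cdot)$ is continuous on the circle.

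Let $\kappa>\kappa_\star$. At each point of the circle, shrinking an optimal $D$ slightly gives $D\prec H\prec\kappa D$. These inequalities persist nearby and are convex in $D$. A partition of unity therefore gives a continuous block-diagonal solution $D(\omega)$. Averaging with $\overline{D(-\omega)}$ makes it conjugate-symmetric.

The Fej\'er means of $D$ in the variable $(1-j\omega)/(1+j\omega)$ are real-rational and converge uniformly. One of them therefore satisfies the same strict inequalities. Its blocks are positive definite on the circle, so spectral factorization~\cite{ZDG} writes them as $\Delta_i^*\Delta_i$, with each $\Delta_i$ a unit. \qed

\paragraph{Proof of~\eqref{eq:chain}.}
If $D\preceq H\preceq\kappa D$, then $\Sigma H\Sigma\preceq\kappa D\preceq\kappa H$. Hence $\kappa_\cut\le\kappa_\star$. The choice $D=h\diag(R)$ gives $\kappa_\star\le\kappa_0$. By definition and conjugation by $\Sigma$,
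\[
\kappa_\cut^{-1}\,\Sigma H\Sigma\preceq H\preceq\kappa_\cut\,\Sigma H\Sigma .
\]
Averaging over all sign matrices replaces $\Sigma H\Sigma$ by $\diag(H)=\diag(R)$, so $\kappa_0\le\kappa_\cut^2$.

If $N=2$, then $\tilde H=\left[\begin{smallmatrix}I&E\\E^*&I\end{smallmatrix}\right]$ has extreme eigenvalues $1\pm\|E\|$, and $\Sigma\tilde H\Sigma=2I-\tilde H$ for $\Sigma\ne\pm I$. Both $\kappa_\cut$ and $\kappa_0$ then equal $(1+\rho)/(1-\rho)$, where $\rho=\sup_\omega\|E(\omega)\|$. \qed

\section{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{app:main}

Steps 1--3 prove the upper bound, and Steps 4--7 prove the lower bound.

We first record how boundary terms behave. Let $\G$ be rational, proper, and stable, and let $f$ be bounded. The response of $\G$ to $f1_{[0,T]}$ has second moment at most $Ce^{-\delta(t-T)}$ at times $t>T$, with $C$ and $\delta>0$ independent of $T$. Consequently, for any bounded $f'$,
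\begin{equation}\label{eq:adjoint}
\E\int_0^T(\G f)^\tp f'\,dt=\E\int_0^Tf^\tp(\G^*f')\,dt+O(1),
\end{equation}
where $\G^*$ is the anticausal adjoint.

\medskip
\noindent\textbf{Step 1.} We express the excess cost in terms of $v:=u-F_\infty\hat x$. Since $A+B_2F_\infty$ is block-diagonal and Hurwitz, admissible inputs correspond to bounded processes $v$ with each $v_i$ adapted to $\F_i$. The calculation in this step only requires $v$ to be bounded and adapted to $\eta$ and the past of $\nu$.

The estimation error is independent of $(\hat x(t),u(t))$, so
\[
\E|z|^2=\tr(C_1YC_1^\tp)+\E|C_1\hat x+D_{12}u|^2 .
\]
It\^o's formula for $\hat x^\tp X\hat x$, together with~\eqref{eq:squares}, gives
\[
\E\int_0^T|z|^2dt=TJ_\cen-\E\,\hat x(T)^\tp X\hat x(T)+\E\int_0^T|R^{1/2}(u-F\hat x)|^2dt .
\]
The deviation $\chi:=\hat x-x^\star$ starts at zero and satisfies
\[
\dot\chi=(A+B_2F_\infty)\chi+B_2(v-v^\star),\qquad u-F\hat x=(F_\infty-F)\chi+(v-v^\star).
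\]
Thus $R^{1/2}(u-F\hat x)=\D(v-v^\star)$, and
\begin{equation}\label{eq:excess}
\Ex=\|\D(v-v^\star)\|_\av^2 .
\end{equation}

\noindent\textbf{Step 2.} We identify the controller with an orthogonal projection. Conditional expectation does not increase second moments. Hence $r$ and $\Delta^{-1}r$ are bounded, and~\eqref{eq:ctrl} is admissible on every network.

Let $v$ be any admissible competitor, and put
\[
m:=r-\Delta v^\star,\qquad e:=\Delta v-\Delta v^\star .
\]
Since $\Delta$ is causal and block-diagonal, $e_i-m_i$ is adapted to $\F_i$. Also, $\E[m_i(t)\mid\F_i(t)]=0$. Consider the Hilbert space of processes on $[0,T]$ with inner product $\langle f,f'\rangle:=\E\int_0^Tf^\tp f'dt$. In this space,
\begin{equation}\label{eq:orth}
\langle m,e\rangle=\|m\|^2 .
\end{equation}
Define a self-adjoint operator $\mathbf H$ on it by
\[
\langle f,\mathbf Hf\rangle:=\E\int_0^\infty\bigl|\D\Delta^{-1}(f1_{[0,T]})\bigr|^2dt .
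\]
Parseval's identity and~\eqref{eq:scale} give $I\preceq\mathbf H\preceq\kappa I$. For bounded $f$, the part of the integral beyond $T$ is $O(1)$. By~\eqref{eq:excess}, the excess costs of our controller and of the competitor are therefore
\[
\limsup_{T\to\infty}\frac{\langle m,\mathbf Hm\rangle}{T}
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\langle e,\mathbf He\rangle}{T}.
\]

\noindent\textbf{Step 3.} We compare the two costs. The spectral bounds imply $\mathbf H+\kappa\mathbf H^{-1}\preceq(\kappa+1)I$. The arithmetic--geometric mean inequality then yields the Kantorovich inequality
\begin{equation}\label{eq:kant}
\langle m,\mathbf Hm\rangle\langle m,\mathbf H^{-1}m\rangle\le\varphi(\kappa)\|m\|^4 .
\end{equation}
By~\eqref{eq:orth} and Cauchy--Schwarz,
\[
\|m\|^4\le\langle m,\mathbf H^{-1}m\rangle\langle e,\mathbf He\rangle .
\]
Hence $\langle m,\mathbf Hm\rangle\le\varphi(\kappa)\langle e,\mathbf He\rangle$. Divide by $T$, take the limit superior, and then take the infimum over $v$. This gives $\Ex\le\varphi(\kappa)\Ex_\opt$.

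Inequality~\eqref{eq:sandwich} follows in the same way from $\|m\|^2\le\|e\|^2\le\langle e,\mathbf He\rangle$ and $\langle m,\mathbf Hm\rangle\le\kappa\|m\|^2$. This proves (b).

\medskip
\noindent\textbf{Step 4.} We turn to (c) and obtain a dual certificate for~\eqref{eq:kappa}. Choose $1<\kappa<\kappa'<\kappa_\star$ with $\varphi(\kappa)>c$.

The matrix $\Q^\star_{i,-i}$ equals the matrix in Assumption~\ref{ass:rank}, multiplied on the left by the invertible rational matrix $F^i_\infty(sI-A_{ii})^{-1}B_{2,ii}-I$. It therefore has full row rank at all but finitely many points. The function $\kappa(\cdot)$ from Appendix~\ref{app:scale} is even and continuous. So there is an $\omega_0\in(0,\infty)$ such that $\kappa(\omega_0)>\kappa'$ and every $\Q^\star_{i,-i}(j\omega_0)$ has full row rank.

Write $H_0=H(\omega_0)$. As $D$ ranges over block-diagonal Hermitian matrices, the pair $(H_0-D,\ \kappa'D-H_0)$ avoids the open cone of positive definite pairs. By separation, there are $P,P'\succeq0$, not both zero, such that
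\[
\tr P(H_0-D)+\tr P'(\kappa'D-H_0)\le0\qquad\text{for all such }D .
\]
It follows that $\diag(P)=\kappa'\diag(P')$ and $\tr(H_0P)\le\tr(H_0P')$. With $P_a:=P/\kappa'$ and $P_b:=P'$, we have
\begin{equation}\label{eq:dual}
\diag(P_a)=\diag(P_b),\qquad \tr(H_0P_b)\ge\kappa'\tr(H_0P_a)>0 .
\end{equation}

\noindent\textbf{Step 5.} We use the certificate to construct networks with identical feeds. Let $\Omega\subset(0,\infty)$ be a short compact interval around $\omega_0$. Let $a$ and $b$ be real zero-mean stationary Gaussian processes, independent of each other and of $(x(0),w)$. Their spectral densities are $P_a$ and $P_b$ on $\Omega$, the complex conjugates of these on $-\Omega$, and zero elsewhere. Filters applied to these processes are taken in steady state. Set
\[
\alpha:=\E|\D a|^2,\qquad\beta:=\E|\D b|^2 .
\]
If $\Omega$ is short enough, then $\beta\ge\kappa\alpha>0$ by~\eqref{eq:dual}, and each $\Q^\star_{i,-i}$ has full row rank on $\pm\Omega$.

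Put $m:=a+b$ and $n:=a-b$. On $\Omega$, the cross-spectral density of $m_i$ and $n_i$ is $(P_a-P_b)_{ii}=0$. Thus \emph{for each $i$, the processes $m_i$ and $n_i$ are independent}, although $m$ and $n$ are not.

Let $g_i$ be $m_i$ filtered by the pseudoinverse of $\Q^\star_{i,-i}(j\omega)$ on $\pm\Omega$. Then $g_i$ has bounded spectral density and $\Q^\star_{i,-i}g_i=m_i$. This filter may be noncausal, because $a$ and $b$ are part of the network randomness $\eta$.

For $\varepsilon>0$ and $\sigma\in\{\pm1\}^N$, define network $\sigma$ by
\[
\psi_i:=(\tilde\nu^i,\ \sigma_in_i),\qquad \tilde\nu^i(t):=\nu_{-i}(t)+\varepsilon\int_0^tg_i(s)\,ds .
\]
Each agent receives a noisy copy of the others' innovations and a side signal. The process $n_i$ is symmetric in distribution and independent of $(\nu,g_i)$. Hence the feeds do not depend on $\sigma$. A network-oblivious controller must use the same laws on all $2^N$ networks.

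\medskip
\noindent\textbf{Step 6.} We bound the cost when $\sigma$ is known. Agent $i$ can compute
\[
p_i:=\Q^\star_{ii}\dot\nu_i+\Q^\star_{i,-i}\dot{\tilde\nu}^i .
\]
Up to an exponentially decaying transient, $p=v^\star+\varepsilon m$. Knowing $\sigma_i$, the agent can apply $v_i=p_i+\varepsilon\vartheta n_i$ for any constant $\vartheta$. By~\eqref{eq:excess}, the excess cost is
\[
\varepsilon^2\bigl((1+\vartheta)^2\alpha+(1-\vartheta)^2\beta\bigr).
\]
Taking $\vartheta=(\beta-\alpha)/(\alpha+\beta)$ shows that, on every network $\sigma$,
\begin{equation}\label{eq:informed}
\Ex_\opt\le\varepsilon^2\frac{4\alpha\beta}{\alpha+\beta}.
\end{equation}

\noindent\textbf{Step 7.} We bound the cost when $\sigma$ is unknown. Fix an admissible network-oblivious controller, and write its input on network $\sigma$ as $v=p+q^\sigma$. Then $q_i^\sigma$ is a fixed functional of $(\nu_i,\tilde\nu^i,\sigma_in_i)$. It is bounded, and
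\[
s_T:=\Bigl(\frac1T\E\int_0^T|q^\sigma|^2dt\Bigr)^{1/2}
\]
does not depend on $\sigma$.

Let $\lambda:=\D^*\D m$, a stationary Gaussian process that depends on neither $\sigma$ nor $\varepsilon$. Let $h_0:=\|\D^{-1}\|_\infty^{-2}$. Expand the square, using~\eqref{eq:adjoint} for the cross term and the causality of $\D^{-1}$ for the term quadratic in $q^\sigma$. This gives
\begin{equation}\label{eq:expand}
\frac1T\E\int_0^T|\D(v-v^\star)|^2dt
\ge\varepsilon^2(\alpha+\beta)+\frac{2\varepsilon}T\E\int_0^T\lambda^\tp q^\sigma dt+h_0s_T^2-o(1).
\end{equation}

The full paths of $\nu_i$, $\tilde\nu^i$, and $n_i$ are mutually independent and jointly Gaussian with $\lambda$. Moreover, $\nu_i$ is independent of $\lambda$. Therefore
\[
\E[\lambda_i(t)\mid\nu_i,\tilde\nu^i,n_i]=\E[\lambda_i(t)\mid n_i]+\E[\lambda_i(t)\mid\tilde\nu^i].
\]
The first term is odd in $n_i$, while the average of $q_i^\sigma$ over $\sigma$ is even in $n_i$. So the first term contributes nothing to the average of~\eqref{eq:expand}.

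For the second term, let $G^2$ bound the spectral densities of all the $g_i$. Let $\ell$ be a component of $\lambda_i(t)$, and let $Z=\int f^\tp d\tilde\nu^i$ with deterministic $f\in L_2$. Then
\[
\E Z^2\ge\|f\|_2^2,\qquad |\E\,\ell Z|\le\varepsilon G\,(\E\ell^2)^{1/2}\|f\|_2 .
\]
Gaussian conditional expectation is the projection onto the closed span of these $Z$. Hence
\[
\E\bigl|\E[\lambda_i(t)\mid\tilde\nu^i]\bigr|^2\le\varepsilon^2G^2\,\E|\lambda_i|^2 .
\]

Set $C:=G(\E|\lambda|^2)^{1/2}$, which does not depend on $\varepsilon$ or on the controller. By Cauchy--Schwarz, the average over $\sigma$ of the right side of~\eqref{eq:expand} is at least
\[
\varepsilon^2(\alpha+\beta)-2C\varepsilon^2s_T+h_0s_T^2-o(1)
\ \ge\ \varepsilon^2(\alpha+\beta)-\frac{C^2\varepsilon^4}{h_0}-o(1).
\]
There are finitely many $\sigma$, so on at least one network
\[
\Ex\ge\varepsilon^2(\alpha+\beta)-C^2\varepsilon^4/h_0 .
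\]
If the controller were $c$-competitive, comparing with~\eqref{eq:informed} and letting $\varepsilon\to0$ would give
\[
c\ge\frac{(\alpha+\beta)^2}{4\alpha\beta}=\varphi(\beta/\alpha)\ge\varphi(\kappa)>c .
\]
This contradiction proves (c). \qed

\section{Proof of Theorem~\ref{thm:links}}\label{app:links}

\noindent\textbf{Step 1.} We choose the set $S$ and the reference. By the definition of $\kappa_\cut$ and continuity, there are a sign matrix $\Sigma$, a frequency $\omega_0\in(0,\infty)$, a vector $a$, and a number $\kappa>1$ such that
\[
\varphi(\kappa)>c,\qquad \Sigma H_0\Sigma a=\kappa H_0a,\qquad a^*H_0a=1,
\]
where $H_0=H(\omega_0)$. The vector $b:=\Sigma a$ satisfies the same eigenvalue equation with eigenvalue $1/\kappa$. Thus $a^*H_0b=0$ and $b^*H_0b=\kappa$.

Let $S$ be the set of agents on which $\Sigma=-I$. Then $a-b$ is supported on $S$, and $a+b$ is supported on its complement $S^c$. Both sets are nonempty because $\kappa>1$.

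For a complex vector $f$ and $\delta>0$, define the real-rational stable filter
\[
\Z_f(s):=\sqrt\delta\left(\frac f{s+\delta-j\omega_0}+\frac{\bar f}{s+\delta+j\omega_0}\right).
\]
As $\delta\to0$, its energy concentrates at $\pm\omega_0$, and $\|\D\Z_f\|_2^2\to f^*H_0f$. With $\vartheta:=(\kappa-1)/(\kappa+1)$, it follows that
\[
K_1:=\|\D\Z_{a+b}\|_2^2\to1+\kappa,\qquad
K_2:=\|\D\Z_{a+b+\vartheta(a-b)}\|_2^2\to\frac{4\kappa}{1+\kappa}.
\]
Fix $\delta$ small enough that $K_1>cK_2$.

Give one agent in $S$ an additional measurement equal to a new scalar white noise $w'$. For $M>0$, put $\zeta:=M\Z_{a+b}w'$ and replace $z$ by $z-\V\zeta$. Assign the new states to that agent. They are stable and unaffected by the inputs, so Assumption~\ref{ass:sys} still holds. The gains on the original states, and hence $\V$ and $H$, are unchanged.

Continue to define $v$ and $v^\star$ using the original plant. Applying~\eqref{eq:excess} to $v-\zeta$ gives
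\[
J=J_\cen+\|\D(v-\zeta-v^\star)\|_\av^2 .
\]
In particular, $J_\cen$ is unchanged.

\medskip
\noindent\textbf{Step 2.} We compare the two networks. Suppose a network-oblivious controller satisfies $J\le cJ_\opt$ on both. The $O(\cdot)$ terms below are uniform over such controllers as $M\to\infty$.

On network (I), the input $v=\zeta$ is admissible, so $J_\opt=O(1)$. Since $\D$ is a unit and $\zeta_S=0$, the oblivious controller must have $\|v_S\|_\av=O(1)$.

On network (II), the agents in $S$ have the same feeds as on (I), so again $\|v_S\|_\av=O(1)$. The inputs of the agents in $S^c$ are independent of $w'$, and so are uncorrelated with $\zeta$. Hence
\[
J\ge K_1M^2-O(M).
\]
On the other hand, $v=-\vartheta M\Z_{a-b}w'$ is supported on $S$ and is admissible on (II). It gives
\[
J_\opt\le K_2M^2+O(M).
\]
Since $K_1>cK_2$, these bounds contradict $J\le cJ_\opt$ for large $M$. \qed

\end{document}
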